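# A short proof of second-order sufficient conditions for optimal control of static elastoplasticity with hardening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betz and Meyer proved second-order sufficient optimality conditions for the boundary control of static von Mises elastoplasticity with linear kinematic hardening. We give a shorter proof. The variational inequality is rewritten as a contraction whose only nonlinearity is the pointwise projection onto a ball. For $p>2$ close to $2$, this equation yields an $L^p$-Lipschitz estimate and the Bouligand differentiability of the solution map from $W_D^{-1,p}$ into the energy space. Quadratic growth then follows from one identity and one pointwise inequality. We keep the smoothness, stationarity, sign and coercivity hypotheses of Betz and Meyer. Of their four integrability hypotheses we need only the one on the adjoint stress, in a weaker form.

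**Mathematics Subject Classification.** 49K20, 49J40, 74C05.

**Keywords and phrases.** Second-order sufficient conditions, elastoplasticity, Bouligand differentiability, contraction principle.

## 1. Introduction

We consider an optimal control problem whose state solves the variational inequality (VI) of static elastoplasticity with linear kinematic hardening. The control-to-state map is in general not Gâteaux differentiable, so the reduced objective has no ordinary Taylor expansion. Betz and Meyer [3, Thm. 4.6] nevertheless proved quadratic growth at a stationary point, provided that the multipliers satisfy certain sign conditions, four quantities have higher integrability, and the Hessian of a Lagrangian is coercive. For objectives of Tikhonov type they need coercivity only on the critical cone [3, Thm. 4.12]. We give a short proof of both results.

The analysis in [3] (see also [2]) adapts the work of Kunisch and D. Wachsmuth [12] on the obstacle problem. It starts from the weak directional differentiability proved in [11] and upgrades it to Bouligand differentiability by separate estimates on the strongly active, biactive and inactive sets. This step assumes additional integrability of the back stress. Christof and G. Wachsmuth [4, Sect. 5.1] later obtained Hadamard directional differentiability in the natural spaces, without that assumption, from their theory of second-order epi-differentiability. We use none of these results.

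Our proof rests on two observations.

1. After the linear equations are eliminated, the VI becomes $\boldsymbol z=MR(\boldsymbol z)+E\ell$. Here $E$ and $M$ are linear, $\|M\|<1$, and $R$ is an explicit nonexpansive function acting pointwise. The plastic multiplier and the yield function are Lipschitz functions of $\boldsymbol z$. Solvability, $L^p$-stability and differentiability all follow from this one equation, and the multiplier loses no integrability.
2. The sign conditions provide a Lagrange multiplier for the complementarity constraint. With it, the first-order part of the increment of the objective is bounded below by a single continuous quadratic form. This replaces the estimates in [3, Lem. 4.5] for the measure of the sets on which the constraint changes its status.

The tools have well-known origins. Projection reformulations of VIs go back to Lions and Stampacchia [13], and $\boldsymbol z$ is Minty's parametrization [14] of the normal cone. G. Wachsmuth [16] derives directional differentiability for generalized equations in Hilbert space from that of the resolvent. Carrying a contraction from $L^2$ to $L^p$ by interpolation is Gröger's method [8]. Differentiating superposition operators across a norm gap is classical [7]; see [15] for Fréchet differentiability in regularized plasticity. Multipliers for complementarity constraints are familiar in finite dimensions [6], and inequalities similar to (4.4) below occur for the obstacle problem in [5]. The adjoint identity and the contradiction argument in Section 4 follow the pattern of [3, 12]. Our contribution is the combination of these tools for the present problem.

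Apart from textbook results, we quote only a $W^{1,p}$-estimate for *linear* elasticity. Section 2 derives the fixed-point equation, Section 3 differentiates it, and Section 4 proves the sufficient conditions. The growth constant printed in [3, Thm. 4.12] needs a correction, which is explained in Remark 4.8.

### Notation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, have boundary $\Gamma_D\cup\Gamma_N$. We write $\mathbb S$ for the symmetric $d\times d$ matrices, with Frobenius product $\boldsymbol\sigma:\boldsymbol\tau$ and norm $|\cdot|$. The trace-free matrices form the subspace $\mathbb S_0$, and $\boldsymbol\sigma^D$ is the orthogonal projection of $\boldsymbol\sigma$ onto it. Let $W_D^{1,p}$ consist of the fields in $W^{1,p}(\Omega;\mathbb R^d)$ that vanish on $\Gamma_D$, and put
$$
W_D^{-1,p}=(W_D^{1,p'})',\quad V=W_D^{1,2},\quad U=L^2(\Gamma_N;\mathbb R^d),\quad S=L^2(\Omega;\mathbb S),\quad S_0=L^2(\Omega;\mathbb S_0).
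$$
The norms of $L^p$ and $W_D^{-1,p}$ are $\|\cdot\|_p$ and $\|\cdot\|_{-1,p}$. Round brackets denote $L^2$ products, angle brackets denote dual pairings, and $c$ is a generic constant.

The trace operator $\tau_N:V\to U$ is compact. By the trace theorem, $\tau_N^*$ maps $U$ continuously into $W_D^{-1,p}$ for $2\le p\le3$.

### Statement of the optimal control problem

For $\boldsymbol\Sigma=(\boldsymbol\sigma,\boldsymbol\chi)\in S^2$ and $\boldsymbol v\in V$ define
$$
A\boldsymbol\Sigma=(\mathbb C^{-1}\boldsymbol\sigma,\mathbb H^{-1}\boldsymbol\chi),\qquad
\langle B\boldsymbol\Sigma,\boldsymbol v\rangle=-(\boldsymbol\sigma,\boldsymbol\varepsilon(\boldsymbol v)),
$$
$$
\mathcal D\boldsymbol\Sigma=\boldsymbol\sigma^D+\boldsymbol\chi^D,\qquad
\phi(\boldsymbol\Sigma)=\tfrac12\big(|\mathcal D\boldsymbol\Sigma|^2-\sigma_0^2\big),
$$
where $\boldsymbol\varepsilon$ is the symmetric gradient. The operator $\mathcal D:S^2\to S_0$ is onto, and $\mathcal D^*\boldsymbol\pi=(\boldsymbol\pi,\boldsymbol\pi)$.

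Let $\mathcal K=\{\boldsymbol\Sigma\in S^2:\phi(\boldsymbol\Sigma)\le0\text{ a.e.}\}$. The state $(\boldsymbol\Sigma,\boldsymbol u)\in\mathcal K\times V$ belonging to a load $\ell\in V'$ is defined by
$$
(A\boldsymbol\Sigma+B^*\boldsymbol u,\boldsymbol T-\boldsymbol\Sigma)\ge0\quad\forall\,\boldsymbol T\in\mathcal K,\qquad B\boldsymbol\Sigma=\ell. \tag{VI}
$$
Given $J:V\times U\to\mathbb R$, the control problem is
$$
\min_{\boldsymbol g\in U}\ f(\boldsymbol g):=J(\boldsymbol u,\boldsymbol g),\qquad\text{where }(\boldsymbol\Sigma,\boldsymbol u)\text{ solves (VI) with }\ell=-\tau_N^*\boldsymbol g. \tag{P}
$$

### Standing assumption

The hypotheses on the data are those of [3].

**Assumption 1.1.**

1. $\Omega$ is a bounded Lipschitz domain. The set $\Gamma_D\subset\partial\Omega$ is closed and has positive surface measure, $\Gamma_N=\partial\Omega\setminus\Gamma_D$, and $\Omega\cup\Gamma_N$ is regular in the sense of [8, Def. 2].
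2. $\sigma_0>0$ is constant.
3. $\mathbb C^{-1},\mathbb H^{-1}\in L^\infty(\Omega;\mathcal L(\mathbb S))$ are symmetric and uniformly coercive.

The pointwise inverses $\mathbb C$ and $\mathbb H$ then also have the properties in (3).

## 2. Known and preliminary results

We use the following linear special case of [9, Thm. 1.1].

**Proposition 2.1** ([9]). *There is $p_0>2$ such that, for $p\in[2,p_0]$ and $\ell\in W_D^{-1,p}$, the solution $\boldsymbol u\in V$ of*
$$(\mathbb C\boldsymbol\varepsilon(\boldsymbol u),\boldsymbol\varepsilon(\boldsymbol v))=\langle\ell,\boldsymbol v\rangle\qquad\forall\,\boldsymbol v\in V$$
*belongs to $W_D^{1,p}$ and satisfies $\|\boldsymbol u\|_{W^{1,p}}\le c\|\ell\|_{-1,p}$.*

We first regard the plastic strain $\boldsymbol\pi\in S_0$ as given and consider the linear system
$$
A\boldsymbol\Sigma+B^*\boldsymbol u+\mathcal D^*\boldsymbol\pi=0,\qquad B\boldsymbol\Sigma=\ell. \tag{2.1}
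$$
In components it reads
$$
\boldsymbol\sigma=\mathbb C(\boldsymbol\varepsilon(\boldsymbol u)-\boldsymbol\pi),\qquad
\boldsymbol\chi=-\mathbb H\boldsymbol\pi,\qquad
(\mathbb C\boldsymbol\varepsilon(\boldsymbol u),\boldsymbol\varepsilon(\boldsymbol v))=(\mathbb C\boldsymbol\pi,\boldsymbol\varepsilon(\boldsymbol v))-\langle\ell,\boldsymbol v\rangle\quad\forall\,\boldsymbol v\in V. \tag{2.2}
$$
By Korn's inequality and the Lax–Milgram lemma it has a unique solution. By Proposition 2.1, the map $(\boldsymbol\pi,\ell)\mapsto(\boldsymbol\Sigma,\boldsymbol u)$ is bounded from $L^p\times W_D^{-1,p}$ to $L^p\times W_D^{1,p}$ for $p\in[2,p_0]$. In particular,
$$
\mathcal D\boldsymbol\Sigma=E\ell-K\boldsymbol\pi \tag{2.3}
$$
with linear operators $E:W_D^{-1,p}\to L^p(\Omega;\mathbb S_0)$ and $K:L^p(\Omega;\mathbb S_0)\to L^p(\Omega;\mathbb S_0)$ that are bounded for these $p$.

**Lemma 2.2.** *There are $\gamma>0$ and $\hat p\in(2,p_0]$ such that $M:=I-\gamma^{-1}K$ has norm less than $1$ on $L^p(\Omega;\mathbb S_0)$ for all $p\in[2,\hat p]$.*

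*Proof.* Take $\ell=0$ and test (2.1) with $\boldsymbol\Sigma$. With the coercivity constant $m>0$ of $\mathbb H$ we get
$$
(K\boldsymbol\pi,\boldsymbol\pi)=(A\boldsymbol\Sigma,\boldsymbol\Sigma)\ge(\mathbb H^{-1}\boldsymbol\chi,\boldsymbol\chi)=(\mathbb H\boldsymbol\pi,\boldsymbol\pi)\ge m\|\boldsymbol\pi\|_2^2.
$$
Hence $\kappa:=\|M\|_{\mathcal L(S_0)}$ satisfies $\kappa^2\le1-2m/\gamma+\|K\|_{\mathcal L(S_0)}^2/\gamma^2$. Fix $\gamma$ so large that $\kappa<1$.

The complexification of $M$ has norm $\kappa$ on $L^2$ and some finite norm $C$ on $L^{p_0}$. By the Riesz–Thorin theorem for vector-valued functions [1, Sect. 5.1], its norm on $L^p$ is at most $\kappa^{1-\vartheta}C^\vartheta$, where $1/p=(1-\vartheta)/2+\vartheta/p_0$. This bound is less than $1$ for small $\vartheta$. $\square$

With this $\gamma$, define for $\boldsymbol z\in\mathbb S_0$
$$
\begin{aligned}
P(\boldsymbol z)&=\frac{\sigma_0\boldsymbol z}{\max(|\boldsymbol z|,\sigma_0)},& R(\boldsymbol z)&=\boldsymbol z-P(\boldsymbol z),\\
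\Lambda(\boldsymbol z)&=\frac{\max(|\boldsymbol z|-\sigma_0,0)}{\gamma\sigma_0},\qquad& \Phi(\boldsymbol z)&=\tfrac12\min(|\boldsymbol z|^2-\sigma_0^2,0).
\end{aligned}
$$
These four functions are globally Lipschitz and directionally differentiable. Since $P$ is the projection onto the ball of radius $\sigma_0$, both $P$ and $R$ are nonexpansive. Moreover,
$$
R=\gamma\Lambda P,\qquad \Phi=\tfrac12(|P|^2-\sigma_0^2),\qquad \Lambda\Phi=0. \tag{2.4}
$$
We put $F=(P,\Lambda,\Phi)$ and let all these functions act pointwise on fields.

Existence and uniqueness of the state and of the plastic multiplier are known, see [10]. They come out of the next proof at no extra cost.

**Proposition 2.3.** *For every $\ell\in V'$ there is exactly one $\boldsymbol z\in S_0$ with*
$$
\boldsymbol z=MR(\boldsymbol z)+E\ell. \tag{2.5}
$$
*Problem (VI) has exactly one solution, namely the solution of (2.1) with $\boldsymbol\pi=R(\boldsymbol z)/\gamma$. There is exactly one $\lambda\in L^2(\Omega)$ with*
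$$
A\boldsymbol\Sigma+B^*\boldsymbol u+\lambda\mathcal D^*\mathcal D\boldsymbol\Sigma=0,\qquad\lambda\ge0,\qquad\lambda\phi(\boldsymbol\Sigma)=0, \tag{2.6}
$$
*and we have*
$$
\boldsymbol z=\mathcal D\boldsymbol\Sigma-\gamma\mathbb H^{-1}\boldsymbol\chi,\qquad(\mathcal D\boldsymbol\Sigma,\lambda,\phi(\boldsymbol\Sigma))=F(\boldsymbol z). \tag{2.7}
$$

*Proof.* The right-hand side of (2.5) is a contraction on $S_0$, which proves the first claim.

Let $\mathcal K_0=\{\boldsymbol q\in S_0:|\boldsymbol q|\le\sigma_0\text{ a.e.}\}=\mathcal D\mathcal K$. Testing (VI) with $\boldsymbol T\in\boldsymbol\Sigma+\ker\mathcal D$ shows that $A\boldsymbol\Sigma+B^*\boldsymbol u$ lies in $(\ker\mathcal D)^\perp=\mathcal D^*S_0$. Thus (VI) holds if and only if some $\boldsymbol\pi\in S_0$ satisfies (2.1) together with
$$
\mathcal D\boldsymbol\Sigma\in\mathcal K_0,\qquad(\boldsymbol\pi,\boldsymbol q-\mathcal D\boldsymbol\Sigma)\le0\quad\forall\,\boldsymbol q\in\mathcal K_0.
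$$
Put $\boldsymbol z=\mathcal D\boldsymbol\Sigma+\gamma\boldsymbol\pi$. The projection of $S_0$ onto $\mathcal K_0$ is $P$. So the last display says that $\mathcal D\boldsymbol\Sigma=P(\boldsymbol z)$, or equivalently $\gamma\boldsymbol\pi=R(\boldsymbol z)$. By (2.3), the definition of $\boldsymbol z$ reads $\boldsymbol z=M(\gamma\boldsymbol\pi)+E\ell$. This proves the second claim.

By (2.2) and (2.4), the function $\lambda=\Lambda(\boldsymbol z)$ satisfies (2.6) and (2.7). Any $\lambda$ satisfying (2.6) has $\lambda\mathcal D\boldsymbol\Sigma=\boldsymbol\pi$, and hence $\lambda=|\boldsymbol\pi|/\sigma_0$. $\square$

**Definition 2.4.** An exponent $p\in(2,\infty)$ is *admissible* if the solutions of (VI) satisfy
$$\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_2\|_p\le c\|\ell_1-\ell_2\|_{-1,p}\qquad\forall\,\ell_1,\ell_2\in W_D^{-1,p}.$$

**Theorem 2.5.** *For $p\in[2,\hat p]$, the solution map of (VI) is Lipschitz from $W_D^{-1,p}$ to $L^p(\Omega;\mathbb S^2)\times W_D^{1,p}$. In particular, every $p\in(2,\hat p]$ is admissible.*

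*Proof.* By Lemma 2.2, the right-hand side of (2.5) is also a contraction on $L^p$. Its fixed point therefore lies in $L^p$, and
$$(1-\|M\|_{\mathcal L(L^p)})\,\|\boldsymbol z_1-\boldsymbol z_2\|_p\le\|E(\ell_1-\ell_2)\|_p.$$
Now apply the bounded solution operator of (2.1) to $(R(\boldsymbol z_i)/\gamma,\ell_i)$. $\square$

From now on we work with an arbitrary admissible exponent, so nothing depends on the particular value of $\hat p$ found above.

## 3. Bouligand differentiability

Fix an admissible $p$ and a load $\bar\ell\in W_D^{-1,p}$. For any load we abbreviate
$$
\boldsymbol q=\mathcal D\boldsymbol\Sigma,\qquad\phi=\phi(\boldsymbol\Sigma),\qquad\boldsymbol y=(\boldsymbol q,\lambda,\phi)=F(\boldsymbol z).
$$
A bar marks the quantities belonging to $\bar\ell$. The strongly active, biactive and inactive sets are
$$
\bar{\mathcal A}_s=\{\bar\lambda>0\},\qquad\bar{\mathcal B}=\{\bar\lambda=\bar\phi=0\},\qquad\bar{\mathcal I}=\{\bar\phi<0\}.
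$$
They are the sets where $|\bar{\boldsymbol z}|$ is greater than, equal to and less than $\sigma_0$, respectively.

For $\delta\ell\in V'$ we consider the linearized system [3, (3.4)] for $(\boldsymbol\Sigma',\boldsymbol u',\lambda')\in S^2\times V\times L^2(\Omega)$. With $\boldsymbol q'=\mathcal D\boldsymbol\Sigma'$ and $\phi'=\bar{\boldsymbol q}:\boldsymbol q'$, it reads
$$
A\boldsymbol\Sigma'+B^*\boldsymbol u'+\mathcal D^*(\bar\lambda\boldsymbol q'+\lambda'\bar{\boldsymbol q})=0,\qquad B\boldsymbol\Sigma'=\delta\ell, \tag{3.1a}
$$
$$
\phi'=0\ \text{ a.e. in }\bar{\mathcal A}_s,\qquad0\le\lambda'\perp\phi'\le0\ \text{ a.e. in }\bar{\mathcal B},\qquad\lambda'=0\ \text{ a.e. in }\bar{\mathcal I}. \tag{3.1b}
$$
We write $\boldsymbol y'=(\boldsymbol q',\lambda',\phi')$. Note that (3.1b) implies $\lambda'\phi'=0$ a.e. in $\Omega$.

**Lemma 3.1.** *For every $\delta\ell\in V'$ there is exactly one $\boldsymbol z'\in S_0$ with*
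$$
\boldsymbol z'=MR'(\bar{\boldsymbol z};\boldsymbol z')+E\,\delta\ell. \tag{3.2}
$$
*System (3.1) has exactly one solution. It satisfies $\boldsymbol y'=F'(\bar{\boldsymbol z};\boldsymbol z')$, and $(\boldsymbol\Sigma',\boldsymbol u')$ solves (2.1) with the data $\boldsymbol\pi'=R'(\bar{\boldsymbol z};\boldsymbol z')/\gamma$ and $\delta\ell$. The map $\delta\ell\mapsto(\boldsymbol u',\boldsymbol y')$ is positively homogeneous and Lipschitz from $V'$ to $V\times L^2$.*

*Proof.* As a function of the direction, a directional derivative is positively homogeneous and inherits the Lipschitz constant of the function. So the right-hand side of (3.2) is a contraction on $S_0$, and its fixed point is positively homogeneous and Lipschitz in $\delta\ell$.

Define $\boldsymbol\pi'$ and $(\boldsymbol\Sigma',\boldsymbol u')$ as in the statement, and put $\lambda'=\Lambda'(\bar{\boldsymbol z};\boldsymbol z')$. These depend on $\delta\ell$ in the same way. By (2.3) and (3.2),
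$$\boldsymbol q'=E\,\delta\ell-K\boldsymbol\pi'=\boldsymbol z'-\gamma\boldsymbol\pi'=P'(\bar{\boldsymbol z};\boldsymbol z').$$
The product rule applied to (2.4) gives $\boldsymbol\pi'=\bar\lambda\boldsymbol q'+\lambda'\bar{\boldsymbol q}$ and $\Phi'(\bar{\boldsymbol z};\boldsymbol z')=\phi'$. This proves (3.1a). Further, $\Phi$ vanishes outside the ball of radius $\sigma_0$ and $\Lambda$ vanishes inside it, while on $\bar{\mathcal B}$
$$
\lambda'=\frac{\max(\bar{\boldsymbol z}:\boldsymbol z',0)}{\gamma\sigma_0^2},\qquad\phi'=\min(\bar{\boldsymbol z}:\boldsymbol z',0).
$$
This proves (3.1b).

For uniqueness, let a hat denote the difference of two solutions. Testing (3.1a) with $\hat{\boldsymbol\Sigma}$ gives
$$(A\hat{\boldsymbol\Sigma},\hat{\boldsymbol\Sigma})+\int_\Omega\big(\bar\lambda|\hat{\boldsymbol q}|^2+\hat\lambda\hat\phi\big)\,dx=0.$$
Since $\hat\lambda\hat\phi\ge0$ by (3.1b), we get $\hat{\boldsymbol\Sigma}=0$. The two components of (3.1a) then yield $\hat\lambda\bar{\boldsymbol q}=0$ and $\boldsymbol\varepsilon(\hat{\boldsymbol u})=0$, so $\hat{\boldsymbol u}=0$. Finally $\hat\lambda=0$, because this holds in $\bar{\mathcal I}$ and $|\bar{\boldsymbol q}|=\sigma_0$ elsewhere. $\square$

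**Theorem 3.2.** *Let $p$ be admissible, $2\le\beta<p$, and $\bar\ell,\delta\ell\in W_D^{-1,p}$. Let $\boldsymbol\Sigma,\boldsymbol u,\boldsymbol y$ belong to the load $\bar\ell+\delta\ell$. Then*
$$
\|\boldsymbol u-\bar{\boldsymbol u}\|_V+\|\boldsymbol u'\|_V+\|\boldsymbol y-\bar{\boldsymbol y}\|_p+\|\boldsymbol y'\|_p\le c\|\delta\ell\|_{-1,p}, \tag{3.3}
$$
*and, as $\|\delta\ell\|_{-1,p}\to0$,*
$$
\|\boldsymbol\Sigma-\bar{\boldsymbol\Sigma}-\boldsymbol\Sigma'\|_2+\|\boldsymbol u-\bar{\boldsymbol u}-\boldsymbol u'\|_V+\|\boldsymbol y-\bar{\boldsymbol y}-\boldsymbol y'\|_\beta=o(\|\delta\ell\|_{-1,p}). \tag{3.4}
$$

**Remark 3.3.** This contains [3, Thm. 3.8 and Cor. 3.11], without the hypothesis $\bar{\boldsymbol\chi}\in L^s$ made there.

*Proof of Theorem 3.2.* Put $\rho=\|\delta\ell\|_{-1,p}$ and $\boldsymbol r=\boldsymbol z-\bar{\boldsymbol z}-\boldsymbol z'$. Admissibility and (2.7) give
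$$\|\boldsymbol z-\bar{\boldsymbol z}\|_p+\|\boldsymbol y-\bar{\boldsymbol y}\|_p\le c\rho.$$
Let $N$ be $R$ or $F$. We apply Lemma A.1 to the increment $\boldsymbol z-\bar{\boldsymbol z}$ and then change the direction from $\boldsymbol z-\bar{\boldsymbol z}$ to $\boldsymbol z'$. This gives
$$
\|N(\boldsymbol z)-N(\bar{\boldsymbol z})-N'(\bar{\boldsymbol z};\boldsymbol z')\|_2\le\operatorname{Lip}(N)\,\|\boldsymbol r\|_2+o(\rho). \tag{3.5}
$$
By (2.5) and (3.2),
$$\boldsymbol r=M\big(R(\boldsymbol z)-R(\bar{\boldsymbol z})-R'(\bar{\boldsymbol z};\boldsymbol z')\big).$$
Hence $\|\boldsymbol r\|_2\le\kappa\|\boldsymbol r\|_2+o(\rho)$, that is, $\|\boldsymbol r\|_2=o(\rho)$.

By (3.5), both $\boldsymbol\pi-\bar{\boldsymbol\pi}-\boldsymbol\pi'$ and $\boldsymbol y-\bar{\boldsymbol y}-\boldsymbol y'$ are $o(\rho)$ in $L^2$. The remainders of $\boldsymbol\Sigma$ and $\boldsymbol u$ solve (2.1) with the data $(\boldsymbol\pi-\bar{\boldsymbol\pi}-\boldsymbol\pi',0)$. Thus (3.4) holds for $\beta=2$.

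Applying this to $t\,\delta\ell$ with $t\searrow0$ shows that $\boldsymbol y'$ is the $L^2$-limit of difference quotients whose $L^p$-norms are at most $c\rho$. Fatou's lemma gives $\|\boldsymbol y'\|_p\le c\rho$. The bounds on the displacements in (3.3) come from Theorem 2.5 with exponent $2$ and from Lemma 3.1. Finally, $\boldsymbol y-\bar{\boldsymbol y}-\boldsymbol y'$ is $o(\rho)$ in $L^2$ and $O(\rho)$ in $L^p$, so it is $o(\rho)$ in $L^\beta$ by Hölder's inequality. $\square$

## 4. Second-order sufficient optimality conditions

Fix $\bar{\boldsymbol g}\in U$ and let $\bar\ell=-\tau_N^*\bar{\boldsymbol g}$. All derivatives of $J$ are evaluated at $(\bar{\boldsymbol u},\bar{\boldsymbol g})$. Both sufficient conditions will be derived from one lower bound for $f$, which holds under the following hypotheses.

**Assumption 4.1.**

1. $J$ is twice continuously Fréchet differentiable.
2. There are $(\bar{\boldsymbol\Upsilon},\bar{\boldsymbol w})\in S^2\times V$, $\bar\mu,\bar\theta\in L^2(\Omega)$ and $\tau_1,\tau_2>0$ such that
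$$
A\bar{\boldsymbol\Upsilon}+B^*\bar{\boldsymbol w}+\mathcal D^*(\bar\lambda\mathcal D\bar{\boldsymbol\Upsilon}+\bar\theta\bar{\boldsymbol q})=0, \tag{4.1a}
$$
$$
B\bar{\boldsymbol\Upsilon}+\partial_{\boldsymbol u}J=0,\qquad\tau_N\bar{\boldsymbol w}+\partial_{\boldsymbol g}J=0, \tag{4.1b}
$$
$$
\bar\mu=\bar{\boldsymbol q}:\mathcal D\bar{\boldsymbol\Upsilon},\qquad\bar\mu\bar\lambda=0,\qquad\bar\theta\bar\phi=0\qquad\text{a.e. in }\Omega, \tag{4.1c}
$$
$$
\bar\mu\ge0\ \text{ a.e. in }\{\bar\phi\ge-\tau_1\},\qquad\bar\theta\ge0\ \text{ a.e. in }\{\bar\lambda\le\tau_2\}. \tag{4.1d}
$$
3. $\bar{\boldsymbol\Upsilon}\in L^\eta(\Omega;\mathbb S^2)$ with $\eta>p/(p-2)$ for some admissible $p\le3$.

System (4.1) is the optimality system [3, (4.8)]. For $\boldsymbol h\in U$, primed quantities refer to the solution of (3.1) with $\delta\ell=-\tau_N^*\boldsymbol h$. Since $p\le3$, Theorem 3.2 holds with $\|\boldsymbol h\|_U$ on the right-hand sides. In particular,
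$$
f(\bar{\boldsymbol g}+\boldsymbol h)-f(\bar{\boldsymbol g})=f'(\bar{\boldsymbol g};\boldsymbol h)+o(\|\boldsymbol h\|_U),\qquad\text{where }f'(\bar{\boldsymbol g};\boldsymbol h)=J'[\boldsymbol u',\boldsymbol h]. \tag{4.2}
$$
The Lagrangian of [3] is
$$
J(\boldsymbol u,\boldsymbol g)+(A\boldsymbol\Sigma+B^*\boldsymbol u+\lambda\mathcal D^*\mathcal D\boldsymbol\Sigma,\bar{\boldsymbol\Upsilon})+\langle B\boldsymbol\Sigma+\tau_N^*\boldsymbol g,\bar{\boldsymbol w}\rangle-(\lambda,\bar\mu)+(\phi(\boldsymbol\Sigma),\bar\theta).
$$
Its second derivative at $(\bar{\boldsymbol u},\bar{\boldsymbol\Sigma},\bar\lambda,\bar{\boldsymbol g})$ in the direction $(\boldsymbol u',\boldsymbol\Sigma',\lambda',\boldsymbol h)$ is
$$
Q(\boldsymbol h):=J''[\boldsymbol u',\boldsymbol h]^2+\int_\Omega\big(2\lambda'\,\boldsymbol q':\mathcal D\bar{\boldsymbol\Upsilon}+\bar\theta\,|\boldsymbol q'|^2\big)\,dx. \tag{4.3}
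$$

The sign conditions (4.1d) enter only through the next lemma. The function $a$ acts as a multiplier for the constraint $\lambda\phi=0$.

**Lemma 4.2.** *Under Assumption 4.1 we have $\bar\mu,\bar\theta\in L^\eta(\Omega)$, and there is $a\in L^\eta(\Omega)$ with*
$$
\bar\mu\ge a\bar\phi,\qquad\bar\theta\ge-a\bar\lambda\qquad\text{a.e. in }\Omega. \tag{4.4}
$$

*Proof.* By (4.1c), $|\bar\mu|\le\sigma_0|\mathcal D\bar{\boldsymbol\Upsilon}|$. The second component of (4.1a) is $\mathbb H^{-1}\bar{\boldsymbol\Upsilon}_2+\bar\lambda\mathcal D\bar{\boldsymbol\Upsilon}+\bar\theta\bar{\boldsymbol q}=0$. Multiplying it by $\bar{\boldsymbol q}$ and using (4.1c) gives $\sigma_0^2\bar\theta=-\mathbb H^{-1}\bar{\boldsymbol\Upsilon}_2:\bar{\boldsymbol q}$. So both multipliers lie in $L^\eta$.

Put $a=|\bar\mu|/\tau_1+|\bar\theta|/\tau_2$. Where $\bar\phi\ge-\tau_1$, we have $\bar\mu\ge0\ge a\bar\phi$. Elsewhere $a\bar\phi\le-|\bar\mu|$. The second inequality follows in the same way. $\square$

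Define $\beta$ by $2/\beta+1/\eta=1$. Assumption 4.1(3) gives $2\le\beta<p$. By Hölder's inequality,
$$
b(\boldsymbol\xi,s,t):=\int_\Omega\big(s\,\boldsymbol\xi:\mathcal D\bar{\boldsymbol\Upsilon}+\tfrac12\bar\theta\,|\boldsymbol\xi|^2-a\,s\,t\big)\,dx
$$
is a continuous quadratic form on $L^\beta(\Omega;\mathbb S_0\times\mathbb R\times\mathbb R)$. Since $\lambda'\phi'=0$,
$$
Q(\boldsymbol h)=J''[\boldsymbol u',\boldsymbol h]^2+2b(\boldsymbol y'). \tag{4.5}
$$
In particular, $|Q(\boldsymbol h)|\le c\|\boldsymbol h\|_U^2$, and $Q(t\boldsymbol h)=t^2Q(\boldsymbol h)$ for $t\ge0$.

**Proposition 4.3.** *Under Assumption 4.1,*
$$
f(\bar{\boldsymbol g}+\boldsymbol h)-f(\bar{\boldsymbol g})\ge\tfrac12Q(\boldsymbol h)-o(\|\boldsymbol h\|_U^2)\qquad\text{as }\|\boldsymbol h\|_U\to0.
$$

*Proof.* Let unbarred quantities belong to $\bar{\boldsymbol g}+\boldsymbol h$, and write $\delta\boldsymbol u=\boldsymbol u-\bar{\boldsymbol u}$, and so on. By (2.6),
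$$
A\,\delta\boldsymbol\Sigma+B^*\delta\boldsymbol u+\mathcal D^*(\bar\lambda\,\delta\boldsymbol q+\delta\lambda\,\boldsymbol q)=0,\qquad B\,\delta\boldsymbol\Sigma=-\tau_N^*\boldsymbol h.
$$
Test the first equation with $\bar{\boldsymbol\Upsilon}$, and test (4.1a) with $\delta\boldsymbol\Sigma$. All products are integrable, because $\boldsymbol q$ and $\bar{\boldsymbol q}$ are bounded. With (4.1b) we obtain
$$
\begin{aligned}
\partial_{\boldsymbol u}J\,\delta\boldsymbol u&=(A\,\delta\boldsymbol\Sigma,\bar{\boldsymbol\Upsilon})+(\bar\lambda\,\delta\boldsymbol q+\delta\lambda\,\boldsymbol q,\mathcal D\bar{\boldsymbol\Upsilon}),\\
\partial_{\boldsymbol g}J\,\boldsymbol h&=-(A\bar{\boldsymbol\Upsilon},\delta\boldsymbol\Sigma)-(\bar\lambda\mathcal D\bar{\boldsymbol\Upsilon}+\bar\theta\bar{\boldsymbol q},\delta\boldsymbol q).
\end{aligned}
$$
Add these equations and insert $\boldsymbol q=\bar{\boldsymbol q}+\delta\boldsymbol q$ and $\bar{\boldsymbol q}:\delta\boldsymbol q=\delta\phi-\frac12|\delta\boldsymbol q|^2$. The symmetry of $A$ and (4.1c) give the identity
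$$
J'[\delta\boldsymbol u,\boldsymbol h]=\int_\Omega\big(\delta\lambda\,\delta\boldsymbol q:\mathcal D\bar{\boldsymbol\Upsilon}+\tfrac12\bar\theta\,|\delta\boldsymbol q|^2+\lambda\bar\mu-\bar\theta\phi\big)\,dx.
$$
Since $\lambda\ge0\ge\phi$ and $\lambda\phi=\bar\lambda\bar\phi=0$, (4.4) yields the pointwise inequality
$$
\lambda\bar\mu-\bar\theta\phi\ge a(\lambda\bar\phi+\bar\lambda\phi)=-a\,\delta\lambda\,\delta\phi.
$$
Thus $J'[\delta\boldsymbol u,\boldsymbol h]\ge b(\delta\boldsymbol y)$. Taylor's formula for $J$ and (3.3) now give
$$
f(\bar{\boldsymbol g}+\boldsymbol h)-f(\bar{\boldsymbol g})\ge b(\delta\boldsymbol y)+\tfrac12J''[\delta\boldsymbol u,\boldsymbol h]^2-o(\|\boldsymbol h\|_U^2).
$$
By Theorem 3.2, the pairs $(\delta\boldsymbol u,\delta\boldsymbol y)$ and $(\boldsymbol u',\boldsymbol y')$ are $O(\|\boldsymbol h\|_U)$ in $V\times L^\beta$, and their difference is $o(\|\boldsymbol h\|_U)$. Replacing the first pair by the second therefore changes the two continuous quadratic forms by $o(\|\boldsymbol h\|_U^2)$. The claim follows from (4.5). $\square$

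We can now state the main theorem.

**Theorem 4.4.** *Let Assumption 4.1 hold, and suppose that for some $\alpha>0$*
$$
Q(\boldsymbol h)\ge\alpha\|\boldsymbol h\|_U^2\qquad\forall\,\boldsymbol h\in U. \tag{SSC}
$$
*Then for every $c_0\in(0,\alpha/2)$ there is $\epsilon>0$ such that*
$$
f(\boldsymbol g)\ge f(\bar{\boldsymbol g})+c_0\|\boldsymbol g-\bar{\boldsymbol g}\|_U^2\qquad\text{whenever }\|\boldsymbol g-\bar{\boldsymbol g}\|_U\le\epsilon. \tag{4.6}
$$
*In particular, $\bar{\boldsymbol g}$ is a strict local minimizer of (P).*

**Remark 4.5.** The choice $c_0=\alpha/4$ gives [3, Thm. 4.6]. Indeed, the exponent $p\in(2,3]$ used there is chosen so that the estimate of Definition 2.4 holds. That theorem assumes $\bar{\boldsymbol\chi}\in L^s$, $\bar{\boldsymbol\Upsilon}\in L^\eta$, $\bar\mu\in L^\zeta$ and $\bar\theta\in L^r$ with
$$
s>\frac{2p}{p-2},\qquad\frac1\eta,\ \frac1\zeta,\ \frac1r<1-\frac2p-\frac1s.
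$$
The condition on $\eta$ implies Assumption 4.1(3), and the other three are not needed.

*Proof of Theorem 4.4.* By Proposition 4.3 and (SSC), $f(\bar{\boldsymbol g}+\boldsymbol h)-f(\bar{\boldsymbol g})\ge(\alpha/2-o(1))\|\boldsymbol h\|_U^2$. $\square$

We turn to the second sufficient condition, which involves only the critical cone
$$\mathcal C=\{\boldsymbol h\in U:f'(\bar{\boldsymbol g};\boldsymbol h)=0\}.$$
It requires a number $\nu>0$ with
$$
\partial_{\boldsymbol g}^2J\,[\boldsymbol h]^2\ge\nu\|\boldsymbol h\|_U^2\qquad\forall\,\boldsymbol h\in U. \tag{4.7}
$$

**Lemma 4.6.** *Let Assumption 4.1 and (4.7) hold. If $\|\boldsymbol h_n\|_U=1$ and $\boldsymbol h_n\rightharpoonup\boldsymbol h$ in $U$, then*
$$
f'(\bar{\boldsymbol g};\boldsymbol h_n)\to f'(\bar{\boldsymbol g};\boldsymbol h),\qquad\liminf_{n\to\infty}Q(\boldsymbol h_n)\ge Q(\boldsymbol h)+\nu\big(1-\|\boldsymbol h\|_U^2\big).
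$$

*Proof.* By compactness, $\tau_N^*\boldsymbol h_n\to\tau_N^*\boldsymbol h$ in $V'$. Lemma 3.1 gives $(\boldsymbol u_n',\boldsymbol y_n')\to(\boldsymbol u',\boldsymbol y')$ in $V\times L^2$, which proves the first claim. By (3.3), $\boldsymbol y_n'$ is bounded in $L^p$, so it converges in $L^\beta$ as well. Hence every term in (4.5) converges, except possibly $\partial_{\boldsymbol g}^2J[\boldsymbol h_n]^2$. Expanding that term around $\boldsymbol h$ gives
$$
Q(\boldsymbol h_n)=Q(\boldsymbol h)+\partial_{\boldsymbol g}^2J\,[\boldsymbol h_n-\boldsymbol h]^2+o(1).
$$
Now use (4.7) and $\|\boldsymbol h_n-\boldsymbol h\|_U^2\to1-\|\boldsymbol h\|_U^2$. $\square$

**Theorem 4.7.** *Let Assumption 4.1 and (4.7) hold. Suppose that, for some $\alpha>0$, we have $Q(\boldsymbol h)\ge\alpha\|\boldsymbol h\|_U^2$ for all $\boldsymbol h\in\mathcal C$. Then for every $c_0\in(0,\frac12\min(\alpha,\nu))$ there is $\epsilon>0$ such that (4.6) holds.*

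**Remark 4.8.** Theorem 4.12 of [3] treats $J(\boldsymbol u,\boldsymbol g)=i(\boldsymbol u)+j(\boldsymbol g)$ under (4.7) and the integrability conditions of Remark 4.5, with $s>p/(p-2)$. These hypotheses imply ours.

The conclusion there is printed with growth constant $\alpha$. This has to be read as an unspecified positive constant, which is what the contradiction argument in [3] addresses. The literal statement fails for $J=\frac12\|\boldsymbol g\|_U^2$ and $\bar{\boldsymbol g}=0$: all multipliers vanish and $\alpha=1$ is allowed, but the best growth constant is $\frac12$. Theorem 4.7 gives the intended conclusion with an explicit constant.

*Proof of Theorem 4.7.* Suppose the claim fails. Then there are $t_n\searrow0$ and unit vectors $\boldsymbol h_n$ such that (4.6) is violated at $\bar{\boldsymbol g}+t_n\boldsymbol h_n$. We may assume that $\boldsymbol h_n\rightharpoonup\boldsymbol h$. By Proposition 4.3,
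$$
\tfrac12Q(\boldsymbol h_n)-o(1)\le\frac{f(\bar{\boldsymbol g}+t_n\boldsymbol h_n)-f(\bar{\boldsymbol g})}{t_n^2}<c_0.
$$
Since $Q(\boldsymbol h_n)$ is bounded, so is the quotient. By (4.2), this forces $f'(\bar{\boldsymbol g};\boldsymbol h_n)\to0$. Lemma 4.6 then gives $\boldsymbol h\in\mathcal C$ and
$$
2c_0\ge\liminf_{n\to\infty}Q(\boldsymbol h_n)\ge\alpha\|\boldsymbol h\|_U^2+\nu\big(1-\|\boldsymbol h\|_U^2\big)\ge\min(\alpha,\nu).
$$
This contradicts the choice of $c_0$. $\square$

Lemma 4.6 also shows that, under the present hypotheses, coercivity on $\mathcal C$ is equivalent to positivity, as in [3, Thm. 4.17].

**Corollary 4.9.** *Let Assumption 4.1 and (4.7) hold. If $Q>0$ on $\mathcal C\setminus\{0\}$, then there is $\alpha>0$ with $Q(\boldsymbol h)\ge\alpha\|\boldsymbol h\|_U^2$ for all $\boldsymbol h\in\mathcal C$.*

*Proof.* Otherwise there are unit vectors $\boldsymbol h_n\in\mathcal C$ with $Q(\boldsymbol h_n)\to0$ and $\boldsymbol h_n\rightharpoonup\boldsymbol h$. Lemma 4.6 gives $\boldsymbol h\in\mathcal C$ and $Q(\boldsymbol h)+\nu(1-\|\boldsymbol h\|_U^2)\le0$. Since $\|\boldsymbol h\|_U\le1$, this is impossible both for $\boldsymbol h=0$ and for $\boldsymbol h\ne0$. $\square$

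## Appendix A. An auxiliary result

**Lemma A.1.** *Let $N:X\to Y$ be a Lipschitz and directionally differentiable map between finite-dimensional Euclidean spaces. Let $\bar z\in L^2(\Omega;X)$ and $2<p<\infty$. Then*
$$
\|N(\bar z+e)-N(\bar z)-N'(\bar z;e)\|_2=o(\|e\|_p)\qquad\text{as }e\to0\text{ in }L^p(\Omega;X).
$$

*Proof.* Fix $\xi\in X$. The maps $v\mapsto(N(\xi+tv)-N(\xi))/t$ all have the Lipschitz constant $\operatorname{Lip}(N)$. Their convergence to $N'(\xi;\cdot)$ as $t\searrow0$ is therefore uniform on the compact unit sphere. Hence
$$
\omega(\xi,v):=\frac{|N(\xi+v)-N(\xi)-N'(\xi;v)|}{|v|},\qquad\omega(\xi,0):=0,
$$
tends to $0$ as $v\to0$. Moreover, $0\le\omega\le2\operatorname{Lip}(N)$, and $\omega$ is a Borel function because $N'$ is a pointwise limit of continuous functions.

By Hölder's inequality, the norm in question is at most $\|\omega(\bar z,e)\|_{2p/(p-2)}\|e\|_p$. Every sequence $e_n\to0$ in $L^p$ has a subsequence converging to $0$ a.e., and along it $\|\omega(\bar z,e_n)\|_{2p/(p-2)}\to0$ by dominated convergence. Since the sequence was arbitrary, the claim follows. $\square$

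## References

[1] J. Bergh and J. Löfström, *Interpolation Spaces. An Introduction*. Springer, Berlin (1976).

[2] T. Betz, *Optimal control of two variational inequalities arising in solid mechanics*. Ph.D. thesis, TU Dortmund (2015).

[3] T. Betz and C. Meyer, Second-order sufficient optimality conditions for optimal control of static elastoplasticity with hardening. *ESAIM: COCV* **21** (2015) 271–300.

[4] C. Christof and G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators. arXiv:1711.02720 (2017).

[5] C. Christof and G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065 (2019).

[6] R. Fletcher, S. Leyffer, D. Ralph and S. Scholtes, Local convergence of SQP methods for mathematical programs with equilibrium constraints. *SIAM J. Optim.* **17** (2006) 259–286.

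[7] H. Goldberg, W. Kampowsky and F. Tröltzsch, On Nemytskij operators in $L_p$-spaces of abstract functions. *Math. Nachr.* **155** (1992) 127–140.

[8] K. Gröger, A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.* **283** (1989) 679–687.

[9] R. Herzog, C. Meyer and G. Wachsmuth, Integrability of displacement and stresses in linear and nonlinear elasticity with mixed boundary conditions. *J. Math. Anal. Appl.* **382** (2011) 802–813.

[10] R. Herzog, C. Meyer and G. Wachsmuth, C-stationarity for optimal control of static plasticity with linear kinematic hardening. *SIAM J. Control Optim.* **50** (2012) 3052–3082.

[11] R. Herzog, C. Meyer and G. Wachsmuth, B- and strong stationarity for optimal control of static plasticity with hardening. *SIAM J. Optim.* **23** (2013) 321–352.

[12] K. Kunisch and D. Wachsmuth, Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM: COCV* **18** (2012) 520–547.

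[13] J.-L. Lions and G. Stampacchia, Variational inequalities. *Comm. Pure Appl. Math.* **20** (1967) 493–519.

[14] G.J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962) 341–346.

[15] G. Wachsmuth, Optimal control of quasistatic plasticity with linear kinematic hardening II: Regularization and differentiability. *Z. Anal. Anwend.* **34** (2015) 391–418.

[16] G. Wachsmuth, From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability. arXiv:2109.13569 (2021).
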